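# A PIGEONHOLE PROOF OF CONVERGENCE FOR CUTTING PLANE ALGORITHMS FOR MAXIMIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawphongpanich and Hearn (1991) proved convergence of the cutting plane algorithm, and of three variants, for maximizing the minimum of a compact family of affine functions over a closed convex set. This paper derives their convergence results from one inequality. Suppose that the master problems are solvable and that each new cut, evaluated at the current iterate $u^k$, does not exceed the maximin value. Then the gap at iteration $k$ is at most $1+|u^k|$ times the distance from the new cut to the nearest earlier cut. That distance tends to zero by the pigeonhole principle, so the master values converge to the maximin value whenever the iterates have a bounded subsequence. The conclusions about solutions use the same further assumptions as the original: coercivity for the line search variant, a unique maximizer of the limiting model for nontangential cuts, and strong monotonicity for variational inequalities.

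## 1. INTRODUCTION

The cutting plane method goes back to Cheney and Goldstein (1959) and Kelley (1960). Dantzig (1963) and Magnanti et al. (1976) analyzed its dual form. Zuhovickii et al. (1969) and Nguyen and Dupuis (1984) applied it to variational inequalities (VIs). Lawphongpanich and Hearn (1991), cited below as LH, joined these lines of work. Their main result, stated in their Lemmas 2, 4, 9 and 10 and Theorem 12, is the convergence of four versions of the algorithm. Their proof takes iterated limits along subsequences, adapts that argument to each cut rule, and uses a theorem of Wets (1983) on convergence of maximizers.

The shortest other proofs known to us compare the current *iterate* with an earlier one. See Proposition 1 of Lan (2019), who credits the construction to Ruszczyński, and also Harwood et al. (2019) and Ismayilov et al. (2026). These proofs set the upper bound of one iteration against the lower bound of another. They therefore need the iterates to cluster, and they reach a statement about limit points by pairing terms of a subsequence. Finite termination in the polyhedral case requires a second argument.

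This paper compares the current *cut* with an earlier one. Both bounds then belong to the same iteration, and the estimate holds wherever the iterates lie. Its proof takes no subsequence and no iterated limit, and finite termination is the case of zero distance.

The idea has antecedents. It is an approximate form of the observation of Benders (1962) that no cut recurs. Geoffrion (1972) and Blankenship and Falk (1976) use compactness of the set that indexes the cuts, and Bienstock and Sisson (2026) use a finite net of that set to prove termination of a related method. Our contribution is the reduction of all of LH's convergence results to one such estimate. For the basic algorithm on a compact feasible set, taken alone, the proof is about as long as Lan's. The saving is in the full result, which needs no further argument for convergence of the values.

The problem considered is

$$w^*=\sup_{u\in U}L(u),\qquad L(u)=\min_{x\in X}h(x,u),\qquad h(x,u)=f(x)+ug(x).$$

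Throughout, $X\subset R^n$ is nonempty and compact, and $f:X\to R$ and $g:X\to R^m$ are continuous. The set $U\subset R^m$ is nonempty, convex and closed. (Closedness is tacit in LH and holds in all their instances.) Juxtaposition denotes the dot product and $|\cdot|$ the Euclidean norm. As a minimum of affine functions with bounded slopes, $L$ is concave and continuous.

Section 2 recalls the instances of this problem. Section 3 proves the estimate and applies it to the basic algorithm. Section 4 treats the three variants, and Section 5 concludes.

## 2. INSTANCES OF THE MAXIMIN PROBLEM

The first instance is the Lagrangian dual of $\min\{f(x):g(x)\le0,\ x\in X\}$, for which $U=\{u\ge0\}$. The second is Benders decomposition of a linear program. Here $f$ and $g$ are also affine and $X$ is a polytope, so cuts can be generated from its finitely many vertices.

The third is the VI problem of finding $u^*\in S$ with

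$$F(u^*)(x-u^*)\ge0\qquad\forall x\in S.$$

Here $S$ is nonempty, compact and convex, and $F$ is continuous. These assumptions guarantee a solution (Hartman and Stampacchia, 1966). As in LH, $F$ is also strongly monotone: for some $\alpha>0$,

$$(F(x)-F(u))(x-u)\ge\alpha|x-u|^2\qquad\forall x,u\in S.$$

Set $X=U=S$ and $h(x,u)=F(x)(x-u)$. Adding the last two inequalities with $u=u^*$ gives

$$h(x,u^*)\ge\alpha|x-u^*|^2\qquad\forall x\in S.\tag{1}$$

Hence $L(u^*)\ge0$. Since $L(u)\le h(u,u)=0$ on $S$, we have $w^*=L(u^*)=0$.

## 3. THE CUTTING PLANE ALGORITHM

The four algorithms share Steps 0 and 1 below and differ in Step 2.

**The Basic Algorithm (CP)**

**Step 0:** Choose $x^0\in X$ and set $k=1$.

**Step 1:** Solve the master problem
$$w^k=\max_{u\in U}L^k(u),\qquad L^k(u)=\min_{0\le j<k}h(x^j,u),$$
and let $u^k$ be a maximizer.

**Step 2:** Stop if $w^k=L(u^k)$. Otherwise let $x^k$ minimize $h(\cdot,u^k)$ over $X$, increase $k$ by one, and return to Step 1.

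As in LH, every master problem is assumed to have a solution. Because $L\le L^{k+1}\le L^k$, we have $w^*\le w^{k+1}\le w^k$. In particular, $w^*$ is finite.

Identify the cut $h(x^k,\cdot)$ with its coefficient vector, and measure its distance from the earlier cuts:

$$a^k=(f(x^k),g(x^k)),\qquad \delta_k=\min_{0\le j<k}|a^j-a^k|.$$

**Theorem 1:** Let the points $x^k\in X$ be chosen by any rule for which there are numbers $r^k$ with

$$h(x^k,u^k)\le r^k\le w^*.\tag{2}$$

Then

$$r^k\le w^*\le w^k\le r^k+\delta_k\,(1+|u^k|),\tag{3}$$

and $\delta_k\to0$ in every infinite run. Consequently, if $\{u^k\}_{k\in K}$ is bounded for an infinite index set $K$, then

$$\lim_{k\to\infty}w^k=w^*=\lim_{k\in K}r^k.$$

**Proof:** Let $j<k$ attain $\delta_k$. Cut $j$ belongs to the $k$th master problem, so

$$w^k\le h(x^j,u^k)=h(x^k,u^k)+(a^j-a^k)(1,u^k)\le r^k+\delta_k(1+|u^k|).$$

This gives (3). Given $\varepsilon>0$, divide the bounded set $\{(f(x),g(x)):x\in X\}$ into finitely many cells of diameter at most $\varepsilon$. If $\delta_k>\varepsilon$, then $a^k$ is the first term to enter its cell, and that happens at most once per cell. Thus $\delta_k\to0$. The limits now follow from (3) and the monotonicity of $w^k$. ☐

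**Corollary 2** (LH, Lemma 2)**:** If CP generates a subsequence $\{u^k\}_{k\in K}$ converging to $u^\infty$, then $\lim_k w^k=w^*=L(u^\infty)$.

**Proof:** Take $r^k=L(u^k)$ in Theorem 1 and use the continuity of $L$. ☐

The three instances are now covered, under any rule satisfying (2).

- For VIs, the iterates lie in the compact set $S$.
- For a Lagrangian dual started at a point with $g(x^0)<0$, the inequality $w^*\le w^k\le f(x^0)+u^kg(x^0)$ bounds the nonnegative vectors $u^k$. This standard bound gives LH's Theorem 3.
- For Benders decomposition with cuts taken at vertices, an infinite run would repeat a cut. At that iteration $\delta_k=0$, and (3) gives $r^k=w^*=w^k$. So the bounds meet after finitely many iterations, and CP stops.

## 4. RULES FOR CHOOSING CUTS

Each variant satisfies (2) by construction. What remains is to identify $r^k$ and draw the conclusions about solutions.

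### 4.1 Cuts from a Line Search

When subproblems are cheap, LH generate the cut at a point $v^k\in U$ found by a line search.

**The Line Search Algorithm (CPLS)**

Steps 0 and 1 are those of CP.

**Step 2:** Stop if $w^k=L(u^k)$. If $k=1$, set $v^1=u^1$. If $k>1$, let $z^k$ maximize $L$ over the points of $U$ on the ray from $v^{k-1}$ through $u^k$, and choose $v^k$ on the segment from $z^k$ to $u^k$. Select $x^k\in X$ with

$$h(x^k,u^k)\le h(x^k,v^k)=L(v^k).\tag{4}$$

Increase $k$ by one and return to Step 1.

The next lemma shows that the selection is possible. It is not used in the convergence proof.

**Lemma 3** (LH, Theorem 5)**:** Some $x^k\in X$ satisfies (4).

**Proof:** The case $k=1$ is immediate. Otherwise write $u=u^k$, $v=v^k$ and $v_s=v+s(u-v)$ for $0<s\le1$. By concavity, $L$ is nonincreasing from $z^k$ to $u$, so $L(v_s)\le L(v)$. If $y_s$ minimizes $h(\cdot,v_s)$, then

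$$h(y_s,v)+s(u-v)g(y_s)=L(v_s)\le L(v)\le h(y_s,v).$$

Hence $(u-v)g(y_s)\le0$. Any limit point $y$ of $y_s$ as $s\to0$ has $h(y,v)=L(v)$ and $(u-v)g(y)\le0$, which is (4). ☐

LH assume that $U$ is compact or that the following coercivity condition holds.

**[A]:** If $d\ne0$ is a direction of recession of $U$, then $L(u+td)\to-\infty$ as $t\to\infty$ for every $u\in U$.

A compact $U$ satisfies [A] vacuously. A Lagrangian dual with $g(x^0)<0$ satisfies it because $L\le h(x^0,\cdot)$.

**Theorem 4** (LH, Lemma 4)**:** Suppose that CPLS generates a bounded subsequence $\{u^k\}_{k\in K}$. Then $\lim_k w^k=w^*=\lim_{k\in K}L(v^k)$. Under [A], $\{v^k\}_{k\in K}$ is also bounded, and each of its limit points maximizes $L$ over $U$.

**Proof:** By (4), Theorem 1 applies with $r^k=L(v^k)$ and gives both limits. In particular, $c=\inf_{k\in K}L(v^k)$ is finite.

Boundedness follows by the usual recession argument (Rockafellar, 1970, Section 8). Suppose that $|v^k|\to\infty$ and $v^k/|v^k|\to d$ along a subsequence of $K$. Fix $u\in U$ and $t\ge0$. For large $k$, the point $u+t(v^k-u)/|v^k|$ lies between $u$ and $v^k$. It therefore belongs to $U$, and $L$ is at least $\min\{c,L(u)\}$ there. The limit $u+td$ inherits both properties, contradicting [A]. The last assertion follows from the continuity of $L$. ☐

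### 4.2 Cuts from Inexact Subproblems

When subproblems are expensive and $w^*$ is known, LH accept any cut that is low enough at $u^k$.

**The Nontangential Algorithm (NTCP)**

Steps 0 and 1 are those of CP.

**Step 2:** Stop if $w^k=w^*$. Otherwise select any $x^k\in X$ with $h(x^k,u^k)\le w^*$, increase $k$ by one, and return to Step 1.

If NTCP stops, every maximizer $u^*$ of $L$ solves the last master problem, since $w^*=L(u^*)\le L^k(u^*)\le w^k=w^*$. This is LH's Theorem 8. For an infinite run, define the limiting model

$$L^\infty(u)=\inf_{j\ge0}h(x^j,u).$$

By continuity, this equals the minimum over the closure of $\{x^0,x^1,\dots\}$, which is LH's definition.

**Theorem 5** (LH, Lemmas 9 and 10)**:** Suppose that NTCP generates a subsequence $\{u^k\}_{k\in K}$ converging to $u^\infty$. Then

$$\lim_k w^k=w^*=\max_{u\in U}L^\infty(u).$$

The maximum is attained at $u^\infty$ and at every maximizer of $L$. In particular, if $L$ has a maximizer $u^*$ and $L^\infty$ has only one maximizer, then $u^\infty=u^*$.

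**Proof:** Theorem 1 with $r^k=w^*$ gives $w^k\to w^*$. On $U$ we have $L\le L^\infty\le L^k\le w^k$. Hence $L^\infty\le w^*$ on $U$, with equality at every maximizer of $L$. Finally, $h(x^j,u^k)\ge w^k\ge w^*$ for all $k>j$. Thus $h(x^j,u^\infty)\ge w^*$ for every $j$, that is, $L^\infty(u^\infty)\ge w^*$. ☐

The fourth algorithm, CPVI, is NTCP applied to the VI instance, where $w^*=0$. Its Step 2 accepts any $x^k\in S$ with $F(x^k)(x^k-u^k)\le0$, for example $x^k=u^k$. Call cut $i<k$ *active* at iteration $k$ if $h(x^i,u^k)=w^k$.

**Theorem 6** (LH, Theorem 12 and the discussion following it)**:** Under the VI assumptions of Section 2, CPVI has the following properties.

(i) At each iteration $k$, some active cut $i(k)$ satisfies $\alpha|x^{i(k)}-u^*|^2\le w^k$.

(ii) If CPVI stops at iteration $k$, then $x^{i(k)}=u^*$. If it never stops, then $x^{i(k)}\to u^*$, and $u^*$ is an accumulation point of the set $\{x^0,x^1,\dots\}$.

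(iii) If CPVI never stops and $F(u^*)(x-u^*)>0$ for all $x\in S\setminus\{u^*\}$, then $u^k\to u^*$.

**Proof:** (i) Suppose that every active cut had $h(x^i,u^*)>w^k$. A short step from $u^k$ toward $u^*$ would raise the active cuts above $w^k$ and keep the others above $w^k$. This contradicts the optimality of $u^k$. So $h(x^i,u^*)\le w^k$ for some active cut, and (1) gives the bound.

(ii) At termination $w^k=0$, and in an infinite run $w^k\to0$ by Theorem 1. Apply (i). In an infinite run no $x^i$ equals $u^*$, since that would give $w^{i+1}\le F(u^*)(u^*-u^{i+1})\le0$ and stop the algorithm.

(iii) For $u\in S\setminus\{u^*\}$, part (ii) gives

$$L^\infty(u)\le\lim_k h(x^{i(k)},u)=F(u^*)(u^*-u)<0.$$

By Theorem 5, $u^*$ is then the only limit point of the bounded sequence $\{u^k\}$. ☐

One auxiliary statement of LH needs correction. Their Theorem 11 asserts that at termination *every* active cut yields the solution. Take $S=[-1,1]$, $F(x)=x$ and $x^0=1$. Then $u^1=-1$, and $x^1=0$ is admissible. Now $L^2(u)=\min\{1-u,0\}=0$ on $S$, so $w^2=0$ and $u^2=1$ is optimal. Cut $0$ is active, although $x^0\ne u^*=0$. Part (ii) gives the correct statement, that *some* active cut yields the solution.

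## 5. CONCLUSION

The four algorithms converge for the same reason. A bounded family of cuts leaves room for only finitely many that are far from all their predecessors. Under condition (2), a cut close to a predecessor forces the upper and lower bounds together, provided the iterate is not too large. The algorithms differ only in the lower bound $r^k$, which is $L(u^k)$ for CP, $L(v^k)$ for CPLS, $w^*$ for NTCP and $0$ for CPVI. Any other cut rule satisfying (2) is covered by the same proof.
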